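# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR THE NONDEGENERATE NEAREST DOUBLY STOCHASTIC MATRIX PROBLEM WITH A PRESCRIBED ENTRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu, and Tan compute the nearest doubly stochastic matrix with a prescribed $(1,1)$ entry by a dual inexact Newton method with line search. Their main theorem states that the method converges quadratically if the prescribed entry lies in $(0,1)$ and the optimal matrix satisfies a spectral nondegeneracy condition. We give a short proof under the same assumptions, in exact arithmetic and for every starting point. Near the solution, the quadratic model built at an iterate also touches the dual function at its minimizer. This one fact supplies a global error bound, the acceptance of full Newton steps, and the quadratic rate, with explicit constants depending on the solution. The proof uses no nonsmooth analysis and no general convergence theorem for Newton or line search methods.

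**Key words.** doubly stochastic matrix, piecewise quadratic function, inexact Newton method, quadratic convergence

**AMS subject classifications.** 65K05, 15B51, 90C25

## 1. Introduction

The *doubly stochastic* matrices are the nonnegative square matrices with unit row and column sums. Given $T=(t_{i,j})\in\mathbb R^{n\times n}$, we consider the problem

$$
\begin{cases}
\min & \frac12\|M-T\|_F^2\\
\text{s.t.} & M\mathbf e=\mathbf e,\quad M^T\mathbf e=\mathbf e,\quad m_{1,1}=t_{1,1},\quad M\ge0,
\end{cases}\tag{1}
$$

where $\mathbf e=(1,\dots,1)^T$. It comes from model reduction for circuit networks [1] and was treated by alternating projections in [6]. We assume throughout that

$$
n\ge2,\qquad 0<t_{1,1}<1.\tag{2}
$$

If $P$ is a cyclic shift, then $t_{1,1}I+(1-t_{1,1})P$ is feasible. Hence (1) has a unique solution $M^\star=(m^\star_{i,j})$. Put $c_1=1-t_{1,1}$ and $c_2=\dots=c_n=1$, and define $L^\star\in\mathbb R^{n\times(n-1)}$ by

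$$
L^\star_{1,1}=0,\qquad L^\star_{i,j}=\frac{m^\star_{i,j}}{\sqrt{c_ic_j}}\quad\text{for }(i,j)\ne(1,1).\tag{3}
$$

The main theorem of Bai, Chu, and Tan [1, Theorem 3.1] says that their globalized Newton method for the dual of (1), recalled in section 3, converges quadratically whenever

$$
\|L^\star\|_2<1.\tag{4}
$$

Their proof describes Clarke's generalized Jacobian of the dual gradient, verifies strong semismoothness, and deduces nonsingularity from a chain of block matrices. It then applies a perturbation result of Qi and Sun [15] and a global convergence theorem for line searches. The eventual acceptance of the unit step is stated there without a separate argument; the usual tool for this is a theorem of Facchinei [4]. The same framework was used for correlation matrices in [14].

Later work also builds on general theory. For the problem without a prescribed entry, Li, Sun, and Toh [11, Theorems 2 and 3] refer the convergence of a regularized method to earlier semismooth Newton theorems. Hu, Im, Li, and Wolkowicz [9, section 2] characterize nonsingularity by the connectedness of a graph and then obtain local convergence from [15]. Degenerate problems, which we do not consider, are handled by modified algorithms in [9, section 3] and [3].

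We prove the theorem of [1] directly. One sum of squares turns (4) into positive definiteness (Theorem 2.1). One comparison of signs shows that the quadratic model at a point near the dual solution is exact, in value and gradient, at that solution too (Theorem 2.2). Two short estimates then give the result (Theorem 3.1). We need no boundedness argument for the iterates and no subsequences. Besides calculus and linear algebra, we use only the Karush–Kuhn–Tucker (KKT) conditions and the finite termination of the conjugate gradient (CG) method.

The ingredients have precedents. Exact linearization near a solution appears in [1, Theorem 2.4] and [8, Lemma 2.1]. The comparison with an active affine or quadratic piece underlies the finite termination results in [5, 10, 12]. Golikov and Kaporin [7] record the exact expansion of such a dual function on one piece, and use the standard backtracking estimate to show that the gradients tend to zero in a regularized method. The division into a damped phase and a quadratic phase follows the smooth, strongly convex analysis in [2, section 9.5.3]. Our contribution is to derive every part of the theorem, including the global part and the algorithm's safeguards, from the single comparison in Theorem 2.2.

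Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm, while $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms.
- The positive part $X_+$, the product $X\circ Y$, and the inequality $X\ge Y$ are entrywise.
- $X\succeq Y$ means that $X-Y$ is positive semidefinite.

## 2. Newton's method

Let $\mathcal A(M)\in\mathbb R^{2n}$ list the $n$ row sums of $M$, its first $n-1$ column sums, and $m_{1,1}$. The equality constraints of (1) are equivalent to $\mathcal A(M)=b$, where $b=(1,\dots,1,t_{1,1})^T$. For $h=(u_1,\dots,u_n,v_1,\dots,v_{n-1},\xi)^T$ and $v_n:=0$, the adjoint is given by

$$
\mathcal A^*(h)_{1,1}=u_1+v_1+\xi,\qquad \mathcal A^*(h)_{i,j}=u_i+v_j\quad\text{for }(i,j)\ne(1,1).\tag{5}
$$

The Cauchy–Schwarz inequality gives $\|\mathcal A(M)\|^2\le(n+n+1)\|M\|_F^2$. From this and (5),

$$
\|\mathcal A^*(h)\|_F^2\le\ell\|h\|^2,\qquad |\mathcal A^*(h)_{i,j}|\le\sqrt3\,\|h\|,\qquad\text{where }\ell:=2n+1.\tag{6}
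$$

Write $Z(x)=T+\mathcal A^*(x)$. The dual function and its gradient are

$$
\theta(x)=\tfrac12\|Z(x)_+\|_F^2-b^Tx-\tfrac12\|T\|_F^2,\qquad F(x)=\mathcal A(Z(x)_+)-b.\tag{7}
$$

The derivative $z_+$ of the scalar function $\frac12z_+^2$ is nondecreasing and 1-Lipschitz. Summing over the entries shows that $\theta$ is convex and that

$$
0\le\theta(x+d)-\theta(x)-F(x)^Td\le\tfrac\ell2\|d\|^2\qquad\text{for all }x,d.\tag{8}
$$

For a differentiable convex objective under affine equality and inequality constraints, the KKT conditions are necessary and sufficient for optimality [13, Chapter 12], [2, section 5.5.3]. Here they say that a feasible $M$ is optimal if and only if $Z(x)=M-S$ for some $x$ and some $S\ge0$ with $S\circ M=0$. This is the same as $M=Z(x)_+$. Thus $F$ has a zero, and each zero $x^\star$ satisfies

$$
M^\star=Z(x^\star)_+.\tag{9}
$$

Fix such an $x^\star$. By (8), it minimizes $\theta$.

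For $W=(w_{i,j})\in[0,1]^{n\times n}$, define the symmetric matrix $V_W$ by $V_Wh=\mathcal A(W\circ\mathcal A^*(h))$. Then

$$
h^TV_Wh=\sum_{i,j}w_{i,j}\bigl(\mathcal A^*(h)_{i,j}\bigr)^2,\qquad\text{so}\qquad \ell I\succeq V_W\succeq0.\tag{10}
$$

In particular, we may take $W=M^\star$. The following computation is a rescaled form of [1, (23)].

**THEOREM 2.1.** *We have $\|L^\star\|_2\le1$, and $V_{M^\star}$ is positive definite if and only if (4) holds.*

*Proof.* Make the invertible change of variables $p_i=\sqrt{c_i}\,u_i$ for $i\le n$, $q_j=\sqrt{c_j}\,v_j$ for $j<n$, and $\sigma=u_1+v_1+\xi$. With the $(1,1)$ entry left out, row $i$ of $M^\star$ sums to $c_i$ and column $j$ sums to $c_j$. Therefore

$$
\begin{aligned}
h^TV_{M^\star}h&=t_{1,1}\sigma^2+\sum_{(i,j)\ne(1,1)}m^\star_{i,j}(u_i+v_j)^2\\
&=t_{1,1}\sigma^2+\|p\|^2+\|q\|^2+2p^TL^\star q.
\end{aligned}
$$

This form is nonnegative. On the sphere $\|p\|^2+\|q\|^2=1$, the sum of its last three terms has minimum $1-\|L^\star\|_2$. Since $t_{1,1}>0$, both claims follow. ∎

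Call $W\in[0,1]^{n\times n}$ a *weight at $x$* if

$$
W\circ Z(x)=Z(x)_+.
$$

Thus $W$ equals 1 where $Z(x)$ is positive and 0 where $Z(x)$ is negative. Let $V(x)$ denote $V_W$ for the weight that also equals 0 where $Z(x)$ vanishes. This is the Newton matrix, called $V_{min}$ in [1]. Finally, set

$$
\mu=\lambda_{\min}(V_{M^\star}),\qquad r=\tfrac12\min\bigl\{|Z(x^\star)_{i,j}|:\ Z(x^\star)_{i,j}\ne0\bigr\}>0.
$$

Under (4) we have $0<\mu\le\ell$. The matrix $Z(x^\star)$ is allowed to have zero entries.

**THEOREM 2.2.** *Assume (2) and (4). Let $x\in\mathbb R^{2n}$ and $h=x-x^\star$.*

(i) *If $\|h\|\le r$ and $W$ is a weight at $x$, then*

$$
V_W\succeq\mu I,\qquad F(x)=V_Wh,\qquad\theta(x)-\theta(x^\star)=\tfrac12h^TV_Wh.\tag{11}
$$

(ii) *For every $x$, we have $\|F(x)\|\ge\mu\min\{r,\|h\|\}$. In particular, $x^\star$ is the only zero of $F$.*

*Proof.* (i) By (6), corresponding entries of $Z(x)$ and $Z(x^\star)$ differ by less than $2r$. Every nonzero entry of $Z(x^\star)$ therefore keeps its sign in $Z(x)$, so $W$ is also a weight at $x^\star$.

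By (9), $W$ equals 1 on the support of $M^\star$. The entries of $M^\star$ are at most 1, so $W\ge M^\star$. Hence $V_W\succeq V_{M^\star}\succeq\mu I$ by (10).

Now consider the quadratic function

$$
Q(y)=\tfrac12\sum_{i,j}w_{i,j}\bigl(Z(y)_{i,j}\bigr)^2-b^Ty-\tfrac12\|T\|_F^2,
$$

whose gradient is $\mathcal A(W\circ Z(y))-b$ and whose Hessian is $V_W$. By (7), $Q=\theta$ and $\nabla Q=F$ wherever $W$ is a weight, and hence at both $x$ and $x^\star$. Expanding $Q$ about $x^\star$, where its gradient vanishes, gives the two identities.

(ii) Let $h\ne0$ and $s=\min\{1,r/\|h\|\}$. The convexity of $\theta$ and part (i) at $x^\star+sh$ give

$$
\|h\|\,\|F(x)\|\ge h^TF(x^\star+h)\ge h^TF(x^\star+sh)\ge\mu s\|h\|^2.\qquad∎
$$

This is all that section 3 requires. For completeness, we also recover the local results [1, Theorems 2.6 and 2.8]. They concern Clarke's generalized Jacobian $\partial F(x)$, the convex hull of the limits of $F'(y)$ as $y\to x$ through points of differentiability.

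**COROLLARY 2.3.** *Assume (2). All matrices in $\partial F(x^\star)$ are nonsingular if and only if (4) holds. In that case, if $\|x-x^\star\|\le r$, then every $V\in\partial F(x)$ is nonsingular and $x-V^{-1}F(x)=x^\star$.*

*Proof.* If $F'(y)$ exists, central differences show that $F'(y)=V_W$, where $W$ is the weight at $y$ that equals $\frac12$ on the zeros of $Z(y)$. For $y$ near $x$, a weight at $y$ is also a weight at $x$. The weights at $x$ form a compact convex set, so each element of $\partial F(x)$ is $V_W$ for some weight $W$ at $x$. Under (4), the assertions now follow from (11).

For the converse, subtract a small $s>0$ from the first $n$ coordinates of $x^\star$. This lowers every entry of $Z(x^\star)$ by $s$, so $F$ has derivative $V(x^\star)$ at the new point. Hence $V(x^\star)\in\partial F(x^\star)$. By (9) and (10), this matrix has the same null space as $V_{M^\star}$. By Theorem 2.1, it is singular if (4) fails. ∎

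## 3. Numerical algorithm

The method below is Algorithm 1 of [1], where numerical experiments can be found. We allow any starting point.

**ALGORITHM 1** (Bai, Chu, and Tan).

*Step 0.* Choose $x^{(0)}\in\mathbb R^{2n}$, $\eta\in(0,1)$, and $\rho,\delta\in(0,\frac12)$. Set $k=0$.

*Step 1 (direction).* Put $x=x^{(k)}$, $g=F(x)$, $V=V(x)$, and $\tau=\min\{\eta,\|g\|\}$. If $V$ is nonsingular, run CG on $Vd=-g$ to obtain $d$ with

$$
\|g+Vd\|\le\tau\|g\|.\tag{12}
$$

Keep this $d$ if

$$
g^Td\le-\tau\|d\|^2.\tag{13}
$$

In every other case, take $d=-g$.

*Step 2 (line search).* Let $\alpha$ be the first of $1,\rho,\rho^2,\dots$ for which

$$
\theta(x+\alpha d)-\theta(x)\le\delta\alpha\,g^Td.\tag{14}
$$

*Step 3.* Set $x^{(k+1)}=x+\alpha d$, increase $k$ by one, and return to Step 1.

As in [1], the analysis is in exact arithmetic. A nonsingular $V$ is positive definite by (10), so CG reaches (12) within $2n$ steps [13, Chapter 5]. We use no other property of CG.

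Define the constants

$$
\omega=\tfrac12-\delta,\qquad r_0=\min\Bigl\{r,\frac{\omega\mu^2}{\ell^3}\Bigr\},\qquad \gamma=\frac{\delta\rho(1-\eta)^2}{\ell^3}\bigl(\min\{\eta,\mu r_0\}\bigr)^4.
$$

**THEOREM 3.1.** *Assume (2) and (4). For every $x^{(0)}$, Algorithm 1 is well defined and its iterates converge quadratically to the unique zero $x^\star$ of $F$. More precisely, the following hold.*

(i) *If $\|x^{(k)}-x^\star\|>r_0$, then $\theta(x^{(k+1)})\le\theta(x^{(k)})-\gamma$.*

(ii) *If $\|x^{(k)}-x^\star\|\le r_0$, then the CG direction is kept, $\alpha=1$, and*

$$
\|x^{(k+1)}-x^\star\|\le\frac{\ell^2}{\mu}\|x^{(k)}-x^\star\|^2\le\frac12\|x^{(k)}-x^\star\|.
$$

*Case* (ii) *applies for all $k\ge(\theta(x^{(0)})-\theta(x^\star))/\gamma$.*

*Proof.* We use the notation of Step 1 and put $h=x-x^\star$.

(i) Theorem 2.2(ii) gives $\tau\ge\min\{\eta,\mu r_0\}>0$. Either choice of $d$ satisfies (13) and

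$$
\ell\|d\|\ge(1-\eta)\|g\|\ge(1-\eta)\tau.
$$

This is clear for $d=-g$. For the CG direction, it follows from (12) and $\ell\|d\|\ge\|Vd\|$.

If $0<\alpha\le\tau/\ell$, then (8) and (13) give

$$
\theta(x+\alpha d)-\theta(x)\le\alpha g^Td+\tfrac12\alpha\tau\|d\|^2\le\tfrac12\alpha g^Td\le\delta\alpha g^Td.
$$

The line search therefore stops with $\alpha\ge\rho\tau/\ell$. By (13) and (14), $\theta$ decreases by at least

$$
\delta\alpha\tau\|d\|^2\ge\delta\rho(1-\eta)^2\tau^4/\ell^3\ge\gamma.
$$

(ii) By (11), $V\succeq\mu I$ and $g=Vh$, so $\tau\le\|g\|\le\ell\|h\|$. Let $d$ be the CG direction and put $h'=h+d$. Then $Vh'=g+Vd$, and (12) yields

$$
\|h'\|\le\frac{\|g\|^2}{\mu}\le\frac{\ell^2}{\mu}\|h\|^2\le\frac{\omega\mu}{\ell}\|h\|\le\frac12\|h\|.\tag{15}
$$

It remains to check that $d$ passes (13), and passes (14) with $\alpha=1$.

Let $E=g^Th=h^TVh\ge\mu\|h\|^2$. We have

$$
|g^Th'|\le\omega E,\qquad\ell\|h'\|^2\le\omega E,\qquad\tau\|d\|^2\le\omega E.
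$$

Indeed, by (15), the first two quantities are at most $\ell\|h\|\|h'\|\le\omega\mu\|h\|^2$. The third is at most $4\ell\|h\|^3\le\omega\mu\|h\|^2$, because $\|d\|\le2\|h\|$, $\|h\|\le\omega\mu^2/\ell^3$, and $4\mu\le4\ell\le\ell^2$.

Since $g^Td=-E+g^Th'$, we obtain

$$
g^Td+\tau\|d\|^2\le(2\omega-1)E\le0,
$$

which is (13). Next, $\theta(x)=\theta(x^\star)+\frac12E$ by (11), and $\theta(x+d)\le\theta(x^\star)+\frac\ell2\|h'\|^2$ by (8) at $x^\star$. Hence

$$
\theta(x+d)-\theta(x)-\delta g^Td\le\tfrac12\omega E-\tfrac12E+\delta(1+\omega)E=-\omega^2E\le0,
$$

which is (14) with $\alpha=1$. Thus $x^{(k+1)}-x^\star=h'$, and (15) proves (ii).

Finally, $\theta$ is bounded below by $\theta(x^\star)$, so case (i) can last for at most $(\theta(x^{(0)})-\theta(x^\star))/\gamma$ iterations. Once case (ii) applies, it applies at every later iteration. ∎

*Remark 1.* By (6) and (9), the primal approximations satisfy

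$$
\|Z(x^{(k)})_+-M^\star\|_F\le\sqrt\ell\,\|x^{(k)}-x^\star\|.
$$

The constants $\mu$ and $r$ depend on the solution, so the iteration count in Theorem 3.1 is not an a priori bound.

## 4. Conclusions

Under (2) and (4), the global quadratic convergence of Algorithm 1 follows from the three relations (11), and these hold because a weight at a point near $x^\star$ is also a weight at $x^\star$.

The same proof covers the extension suggested in [1, section 4], in which $m_{i,j}=t_{i,j}$ is prescribed for all $(i,j)$ in a set $\mathcal P$. Suppose that this problem is feasible, and give $\mathcal A$ one coordinate for each prescribed entry. Then (6)–(10) remain valid. Since Theorems 2.2 and 3.1 use the hypotheses on $t_{1,1}$ and $L^\star$ only through feasibility and $\mu>0$, their conclusions hold whenever $V_{M^\star}$ is positive definite.

In analogy with [9, Lemma 2.3], positive definiteness holds if the prescribed values are positive and the bipartite graph on the rows and columns with edge set $\{(i,j)\notin\mathcal P:m^\star_{i,j}>0\}$ is connected. To see this, let $h^TV_{M^\star}h=0$. By (10), $u_i+v_j=0$ on every edge, so connectedness and $v_n=0$ give $u=0$ and $v=0$. The terms of (10) indexed by $\mathcal P$ then force the remaining coordinates of $h$ to vanish.
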